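# The Worst-Case Efficiency of Convolutional Maximum Mean Discrepancy with Translation-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional maximum mean discrepancy fits a latent model to noisy data without a likelihood, and leaves the kernel to the user. We determine how much the choice of a translation-invariant kernel can achieve in the worst case over noise laws with second moment at most $\tau^2$, as $\tau\to\infty$. For a normal mean in dimension $d$, the worst-case ratio of the best asymptotic variance to the Cramér–Rao bound has order $\tau^{6/5}$ if $d=1$, $\tau^{5/3}$ if $d=2$, and $\tau^2$ if $d\ge3$. For every regular latent model on the line that has a positive continuous density and satisfies an exponential tail bound, the order is $\tau^{6r/5}$. Here $r$ is the number of moments needed to identify the parameter to first order. In the lower bounds, one noise law defeats all continuous translation-invariant characteristic kernels at once. The upper bounds are attained by a sum of two Gaussian kernels that depends on the noise only through $\tau$. For a normal mean in the plane, heteroscedastic normal noise already produces the worst-case order, whereas on the line such noise forces a loss of at most a factor of 32.

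**Key Words:** Asymptotic efficiency; Deconvolution; Heteroscedastic noise; Kernel selection; Maximum mean discrepancy; Measurement error; Rudin–Shapiro polynomial.

## 1 Introduction

When observations carry additive noise of known law, the likelihood is a convolution and is often hard to evaluate. Vashistha et al. (2026a) avoid it by adding simulated noise to draws from the latent model and minimizing the maximum mean discrepancy (MMD) between those draws and the data. Their convolutional MMD (convMMD) estimator is asymptotically normal at the rate $N^{1/2}$, with a sandwich covariance that depends on the kernel. They use Gaussian kernels tuned by the median rule, and leave open how to select a kernel that minimizes this covariance.

Any selection rule is limited by the best kernel available to it. In their closed-form example, a normal mean under homoscedastic normal noise, wide Gaussian kernels approach the Cramér–Rao bound. We show that changing only the noise law can make every translation-invariant kernel arbitrarily inefficient, and we find the exact order of the worst loss.

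*Our idea: Hide the information behind a small spike.* A translation-invariant kernel can reweight frequencies but cannot change their signs. We put the information about the parameter in a fine ripple in the tails of the noise, and choose the ripple to have a uniformly small Fourier transform. A very small spike at the centre of the noise then fixes the sign at every frequency. Any kernel that responds to the ripple must respond at least as strongly to the spike. The spike lies where observations are plentiful, so this response has a large variance.

*Theoretical properties.* Let the noise have a $\nu$th moment at most $\tau^\nu$, where $\nu\ge2$, and let $\tau$ be large. We consider regular latent models on $\mathbb R^d$ with positive densities and exponential tail bounds, whose parameter is identified to first order by moments up to degree $r$, with $r$ minimal. Put

$$b=\frac{\nu\,(2r+1-d)_+}{2\nu+d},\qquad a=2r-b. \tag{1}$$

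1. A lower bound for all translation-invariant kernels. There is a noise law under which the Cramér–Rao bound is $O(\tau^b)$, while every such kernel gives total asymptotic variance of order at least $\tau^{2r}$ (Theorem 1). This needs a structural condition, which holds for all of our models on the line, for location models, and for normal errors-in-variables regression.
2. A matching upper bound. A sum of two Gaussian kernels loses a factor $O(\tau^a)$ for models on the line and for a normal mean in any dimension. It loses $O(\tau^a\log\tau)$ whenever the latent score has an exponential moment (Theorem 2).
3. Heteroscedastic normal noise. For a normal mean in the plane, the lower bound is attained by a finite mixture of centred normal noise laws. On the line, kernel choice can hold the loss under any such mixture to a constant (Theorem 3).

For a scalar normal mean and $\nu=2$, the median rule can lose a factor of order $\tau^2$ (Example 2). A better translation-invariant kernel reduces the worst case to $\tau^{6/5}$, and none reduces the order further.

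*Related work.* With a translation-invariant kernel, minimum MMD is the integrated squared error method for characteristic functions (Heathcote, 1977). Briol et al. (2019) derived its sandwich covariance for generative models, computed it for Gaussian kernels in normal models, and suggested minimizing it over kernel parameters. Characteristic function methods can approach or attain efficiency if their weights couple different frequencies (Feuerverger and McDunnough, 1981; Carrasco and Kotchoni, 2017), which a translation-invariant kernel does not allow. For location estimates that use a single frequency, Tepedelenlioglu et al. (2010) showed that efficiency can be approached only under normality.

In testing, the gap between MMD and Hellinger or $\chi^2$ separation motivates spectral regularization (Hagrass et al., 2024; Hagrass and Sriperumbudur, 2026). Later work on noisy data treats nonparametric rates for convMMD (Vashistha et al., 2026b) and unknown noise (Farahi and Vashistha, 2026). We know of no earlier determination of the efficiency loss that remains after optimizing over all translation-invariant kernels.

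Our tools have classical sources. Comparing functions through positive Fourier majorants goes back to Wiener; see Shapiro (1975). The flat polynomials are due to Shapiro and Rudin (Rudin, 1959). The upper bound uses the smoothing argument of Esseen (1966) and a sublevel set estimate.

*Scope.* The results concern asymptotic covariances in a correctly specified model: $N\to\infty$ with the kernel and noise fixed, and then $\tau\to\infty$. They are worst-case statements, and do not say that a given noise law met in practice is unfavourable. All proofs appear in the Supplementary Material below.

## 2 Method

### 2.1 Background

We observe independent copies of $\widetilde W=W+U\in\mathbb R^d$, where $W\sim q_{\theta^\star}$ and $U\sim m$ are independent, $\theta^\star\in\mathbb R^D$, and $m$ is known. For heteroscedastic noise, $m$ is the marginal noise law. Write $q=q_{\theta^\star}$, let $\dot q$ be the gradient of $q_\theta$ at $\theta^\star$, and put

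$$f=q*m,\qquad g=\dot q*m .$$

A subscript $u\in\mathbb R^D$ denotes a linear combination, as in $g_u=u^{\mathrm T}g$. We write $\hat h(t)=\int e^{it\cdot x}h(x)\,dx$, and $\gamma_l$ for the density of $\mathcal N(0,l^2I_d)$.

Let $\mathcal K$ be the class of continuous translation-invariant characteristic kernels. These are the kernels $k(w,z)=\kappa(w-z)$ with

$$\kappa(x)=\int e^{it\cdot x}\,\Lambda(dt),$$

where $\Lambda$ is a finite symmetric nonnegative measure of full support (Sriperumbudur et al., 2010, Theorem 9). The convMMD estimator minimizes the MMD between $q_\theta*m$ and the empirical law of the data. Define

$$\psi=\kappa*g,\qquad A=\int\psi\,g^{\mathrm T},\qquad B=\operatorname{cov}\{\psi(\widetilde W)\},\qquad V(k,m)=A^{-1}BA^{-1}. \tag{2}$$

The curvature and gradient variance matrices in Theorem 6 of Vashistha et al. (2026a) are $2A$ and $4B$. Thus $V(k,m)$ is the asymptotic covariance in that theorem, and our results are statements about the matrix (2). Adding a constant to $\kappa$ leaves it unchanged, so it does not matter whether kernels are required to be nonnegative.

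### 2.2 Efficiency with noisy data

The Fisher information of a noisy observation is $J(m)=\int gg^{\mathrm T}/f$. Under the usual regularity conditions, $J(m)^{-1}$ is the asymptotic covariance of maximum likelihood. We measure the loss of efficiency by

$$R(k,m)=\max_{u\ne0}\frac{u^{\mathrm T}V(k,m)\,u}{u^{\mathrm T}J(m)^{-1}u}.$$

This ratio does not depend on the parametrization, and it is at least $\operatorname{tr}V/\operatorname{tr}J^{-1}$. Fix $\nu\ge2$ and let

$$\mathcal M(\tau)=\Big\{m:\int|x|^\nu\,m(dx)\le\tau^\nu\Big\}.$$

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, and the meaning of "large $\tau$", depend only on $\nu$ and on the latent model at $\theta^\star$.

**Assumption 1** (Regular latent model). The model is differentiable in quadratic mean at $\theta^\star$, with score $\dot q/q$, and the components of $\dot q$ are linearly independent. The density $q$ is continuous and positive, and $q+|\dot q|^2/q\lesssim e^{-\lambda|x|}$ for some $\lambda>0$.

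It follows that $|\dot q|\lesssim e^{-\lambda|x|}$. Hence the Fourier transform $\Phi_u$ of $\dot q_u$ is real analytic, and it is not identically zero when $u\neq0$. Since $\hat m$ has no zeros near the origin, $A$ and $J(m)$ are positive definite for every $k\in\mathcal K$ and every $m$.

The *moment order* $r$ is the least integer such that no $u\ne0$ has $\int p\,\dot q_u=0$ for all polynomials $p$ of degree at most $r$. It is finite by analyticity and finite dimensionality, and $r\ge1$ because $\int\dot q=0$. The exponents $a$ and $b$ are given by (1).

**Assumption 2** (A weak direction). For some unit vector $v\in\mathbb R^D$, we have $\dot q_v=\partial_1^{\,r}G$ in the weak sense, where $G$ decays exponentially and $\partial_1$ differentiates in the first coordinate of $x$.

**Remark 1.** On the line, Assumption 2 follows from Assumption 1. By the minimality of $r$, some $\dot q_v$ has vanishing moments up to degree $r-1$, so its $r$-fold primitive decays exponentially at both ends. In any dimension, location models satisfy it with $r=1$ and $G=-q$. The normal model with unknown mean and covariance satisfies it with $r=2$ and $G=q/2$, by the heat equation.

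### 2.3 A lower bound for all kernels

With several parameters, a kernel may make $A$ very badly conditioned, so a bound on one estimating equation need not bound $\operatorname{tr}V$. The following lemma handles this without any control of the conditioning.

**Lemma 1.** *Let $A$ be positive definite and $B$ positive semidefinite, both $D\times D$. Let $|v|=1$, $0<\delta<1$ and $\beta>0$. If $v^{\mathrm T}Au\le\beta\,(u^{\mathrm T}Bu)^{1/2}$ whenever $|u-v|\le\delta$, then $\operatorname{tr}(A^{-1}BA^{-1})\ge\delta^2/(D\beta^2)$.*

**Theorem 1** (Lower bound). *Under Assumptions 1 and 2, for every large $\tau$ there is $m\in\mathcal M(\tau)$ such that*

$$\operatorname{tr}J(m)^{-1}\lesssim\tau^{b},\qquad \inf_{k\in\mathcal K}\operatorname{tr}V(k,m)\gtrsim\tau^{2r}. \tag{3}$$

*In particular, $\inf_{k\in\mathcal K}R(k,m)\gtrsim\tau^a$. The law $m$ has a smooth, positive, symmetric density and a strictly positive characteristic function.*

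The kernel in Theorem 1 may be chosen with knowledge of both $m$ and $\theta^\star$. The loss has nothing to do with zeros of $\hat m$, since there are none. Stronger moment conditions do not remove it either, because $a>r$ for every $\nu$.

The exponent comes from a simple balance. The bulk of the noise has width $\tau$ along the first axis and carries information $\tau^{-2r}$ about the weak direction. A ripple of mass $\varepsilon$, spread over a region of diameter $n$, carries information $\varepsilon$. Its Fourier transform can be as small as $\varepsilon n^{-d/2}$. A spike of that mass, seen against a bulk of height $1/\tau$, carries information only $\tau\varepsilon^2n^{-d}$. The constraints $\tau\varepsilon^2n^{-d}\le\tau^{-2r}$, $\varepsilon n^\nu\le\tau^\nu$ and $\varepsilon\le1$ allow $\varepsilon=\tau^{-b}$.

### 2.4 A kernel that attains the bound

Two inequalities, both uniform in the noise law, show that this balance cannot be improved.

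**Lemma 2.** *Under Assumption 1, for every noise law $m$ and unit vector $u$,*

$$\|f\|_\infty^{2r+1}\lesssim\int_{|t|\le1}|\hat g_u(t)|^2\,dt .$$

**Lemma 3.** *Let Assumption 1 hold, and suppose that $d=1$ or $q_\theta=\mathcal N(\theta,I_d)$. Then $u^{\mathrm T}J(m)u\lesssim\|g_u\|_1$ for every noise law $m$ and unit vector $u$.*

By Lemma 2, a high peak in the observed density, which inflates the variance, also supplies signal in every direction. Lemma 3 would be immediate for a bounded score. For unbounded scores it avoids the loss incurred by truncation.

**Theorem 2** (Upper bound). *Under Assumption 1, for every large $\tau$ there is $l\in(0,1]$, not depending on $m$, such that the kernel $k_\tau$ defined by*

$$\kappa_\tau(x)=\exp\{-|x|^2/(2\tau^2)\}+\tau\,\gamma_l(x) \tag{4}$$

*has the following properties.*

*(i) If $d=1$ or $q_\theta=\mathcal N(\theta,I_d)$, then $\sup_{m\in\mathcal M(\tau)}R(k_\tau,m)\lesssim\tau^a$.*

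*(ii) If $\int\exp(c|\dot q|/q)\,q<\infty$ for some $c>0$, then $\sup_{m\in\mathcal M(\tau)}R(k_\tau,m)\lesssim\tau^a\log\tau$.*

*When $\dot q$ has a square-integrable gradient in $x$, one may take $l=\tau^{-r-1/2}$.*

In case (i), Theorems 1 and 2 and Remark 1 give

$$\sup_{m\in\mathcal M(\tau)}\ \inf_{k\in\mathcal K}R(k,m)\ \asymp\ \inf_{k\in\mathcal K}\ \sup_{m\in\mathcal M(\tau)}R(k,m)\ \asymp\ \tau^a. \tag{5}$$

Tailoring the kernel to the whole noise law therefore gives the same worst-case order as using (4).

### 2.5 Heteroscedastic normal noise

The noise in Theorem 1 has an oscillating density. A more familiar model has centred normal errors whose covariance varies between observations. Whether this restriction helps depends on the dimension.

**Theorem 3.** *Let $q_\theta=\mathcal N(\theta,I_d)$, so that $r=1$.*

*(i) If $d=2$, then for every large $\tau$ some finite mixture $m\in\mathcal M(\tau)$ of nonsingular centred normal laws satisfies (3).*

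*(ii) If $d=1$, then $\inf_{k\in\mathcal K}R(k,m)\le32$ for every mixture $m$ of centred normal laws.*

In part (i), a small fraction of the observations have long thin error ellipses, pointing in many directions, and these play the role of the ripple. The benchmark $J(m)$ does not use the individual covariance matrices. The loss therefore arises even against a competitor that sees exactly the same data as convMMD.

## 3 Illustrations

**Example 1** (Homoscedastic normal noise). Let $q_\theta=\mathcal N(\theta,I_d)$, let $m$ be isotropic normal, and let $s$ be the variance of each observed coordinate. For a Gaussian kernel of bandwidth $l$, the formula in Example 3 of Vashistha et al. (2026a) can be written as

$$V=s\,\{1-s^2/(l^2+2s)^2\}^{-d/2-1}I_d .$$

This has no interior minimum, and decreases to $J^{-1}=sI_d$ as $l\to\infty$. Large noise alone therefore forces no loss.

**Example 2** (The median rule). Let $q_\theta=\mathcal N(\theta,1)$ and let $m$ be uniform on $\{-\tau,0,\tau\}$. Let $k$ be a sum of Gaussian kernels whose bandwidths are fixed multiples of the population median distance between two observations. Then $R(k,m)\gtrsim\tau^2$, with a constant depending on the multiples.

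Table 1 evaluates our bounds for models of the kinds studied by Vashistha et al. (2026a).

**Table 1.** Noise with second moment at most $\tau^2$. The last column is the order of both quantities in (5).

| Latent model | $d$ | $r$ | $b$ | Worst-case loss |
|---|---|---|---|---|
| Normal mean | 1 | 1 | $4/5$ | $\tau^{6/5}$ |
| Normal mean | 2 | 1 | $1/3$ | $\tau^{5/3}$ |
| Normal mean | $\ge3$ | 1 | $0$ | $\tau^2$ |
| Normal scale, mean known or unknown | 1 | 2 | $8/5$ | $\tau^{12/5}$ |
| Linear errors-in-variables regression | 2 | 2 | $1$ | between $\tau^3$ and $\tau^3\log\tau$ |
| Three-component normal mixture | 1 | 8 | $32/5$ | $\tau^{48/5}$ |

For a normal mean, the noise of Theorem 1 prevents every kernel in $\mathcal K$ from improving on the total variance of the sample mean by more than a constant factor. When $d\ge3$, the Cramér–Rao bound nevertheless stays bounded as $\tau\to\infty$.

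The regression model has a normal covariate, normal regression errors, five unknown parameters, and noise in both variables. It is a reparametrization of the bivariate normal family.

The mixture has eight unknown parameters, and is evaluated at positive weights, distinct means and unit variances. Counting dimensions gives $r\ge8$. Conversely, $e^{t^2/2}\Phi_u(t)$ is a sum of three exponentials with quadratic coefficients. It solves a constant-coefficient differential equation of order nine, so it cannot vanish to order nine unless $u=0$. Hence $r=8$.

## 4 Discussion

Noise leaves the $N^{1/2}$ rate of convMMD intact, but it can open a polynomial efficiency gap that no translation-invariant kernel closes. Equation (5) gives the exact worst-case order of this gap, for models on the line satisfying Assumption 1 and for the normal mean in every dimension.

Translation invariance is essential to the lower bound. A kernel built from a truncation of the observed-data score $g/f$, plus a small multiple of a characteristic kernel, comes arbitrarily close to efficiency. It requires the likelihood calculation that convMMD was designed to avoid. Improving on (5) by kernel choice thus requires leaving $\mathcal K$.

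We have not removed the logarithm in the regression example. We also have not determined the exponent for multivariate models that violate Assumption 2, or for mixtures of centred normal noise laws when $d\ge3$.

---

# Supplementary Material

## S1 Proofs of theoretical results

### S1.1 Preliminaries

Write $\|h\|_f^2=\int h^2/f$. If $h$ is integrable and $\int h=0$, then centring $\psi_u$ and applying the Cauchy–Schwarz inequality gives

$$\int\psi_u\,h\le(u^{\mathrm T}Bu)^{1/2}\,\|h\|_f. \tag{S1}$$

If $m$ and the finite signed measure $\mu$ are symmetric, Fubini's theorem gives

$$\int\psi_u\,(\dot q_v*\mu)=\int\operatorname{Re}(\Phi_u\overline{\Phi_v})\,\hat m\,\hat\mu\,d\Lambda\qquad(u,v\in\mathbb R^D). \tag{S2}$$

Throughout, put $\varepsilon=\tau^{-b}/4$ and $n=\tau^{1+b/\nu}$. By (1),

$$n\ge\tau,\qquad(\tau/n)^\nu=4\varepsilon,\qquad\tau^{-b}n^{-d/2}\le\tau^{-r-1/2}, \tag{S3}$$

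with equality in the last relation when $d\le2r+1$. In the lower bounds it suffices to construct $m$ with $\nu$th moment $O(\tau^\nu)$, because $\tau$ can then be replaced by a fixed multiple of itself.

### S1.2 The lower bound

*Proof of Lemma 1.* Let $z_1,\dots,z_D$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i$, and write $v=\sum_iv_iz_i$. Let $S=\{i:|v_i|\ge\delta D^{-1/2}\}$ and $u=\sum_{i\in S}v_iz_i$. Then $|u-v|\le\delta$, so $u\neq0$, and

$$v^{\mathrm T}Au=\sum_{i\in S}\lambda_iv_i^2\ge\delta D^{-1/2}\sum_{i\in S}\lambda_i|v_i|\ge\delta D^{-1/2}|Au| .$$

With $V=A^{-1}BA^{-1}$, we also have $u^{\mathrm T}Bu=(Au)^{\mathrm T}V(Au)\le|Au|^2\operatorname{tr}V$. The hypothesis now gives $\delta D^{-1/2}\le\beta(\operatorname{tr}V)^{1/2}$. ∎

*Proof of Theorem 1.*

*Step 1: The smooth components.* Let $\rho$ be the density proportional to $(1+|x|^2)^{-(d+\nu+1)/2}$. It has a finite $\nu$th moment, and $\hat\rho>0$ because it is a scale mixture of centred normal densities. Put

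$$\rho_0=\rho,\qquad\rho_1(x)=\tau^{-1}\rho(x_1/\tau,x_2,\dots,x_d),\qquad\rho_2(x)=n^{-d}\rho(x/n).$$

All the scales are at least one, so $\rho_i(x-y)\lesssim(1+|y|)^{d+\nu+1}\rho_i(x)$ for all $x,y$. Hence, for any fixed function $h$ that is bounded and decays faster than every power,

$$|h|*\rho_i\lesssim\rho_i,\qquad q*\rho_i\asymp\rho_i\qquad(i=0,1,2). \tag{S4}$$

Directly from the definitions,

$$\rho_0\le\tau\rho_1,\qquad|\partial_1^r\rho_1|\lesssim\tau^{-r}\rho_1,\qquad|\partial_1^r\rho_2|\lesssim n^{-r}\rho_2. \tag{S5}$$

*Step 2: The ripple.* Take $v$ from Assumption 2. Fix a cube $Q=t_*+[0,\delta_0]^d$, with $0<\delta_0\le1/2$, on which $\Phi_v$ has no zero. Since $\Phi_v(0)=0$ and $Q$ is convex, $Q$ and $-Q$ are disjoint.

Fix two real even Schwartz functions:

- $\chi$, such that $\hat\chi\ge0$, $\hat\chi=1$ on $Q\cup(-Q)$, and $\hat\chi$ has compact support in the symmetric open set $\{\Phi_v\ne0\}$;
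- $\omega\not\equiv0$, such that $|\omega|\le\rho/2$ and $\hat\omega$ has compact support in $(-1/2,1/2)^d$.

Let $L$ be the largest power of two not exceeding $\delta_0n$. The Rudin–Shapiro construction (Rudin, 1959) gives signs $\sigma_0,\dots,\sigma_{L-1}$ with $|\sum_j\sigma_je^{ijy}|\le(2L)^{1/2}$ for all real $y$. For $j\in\{0,\dots,L-1\}^d$, put $\sigma_j=\sigma_{j_1}\cdots\sigma_{j_d}$ and $t_j=t_*+\{j+(1/2,\dots,1/2)\}/n$. Define

$$F(x)=n^{-d}\omega(x/n)\cdot n^{-d/2}\sum_j\sigma_j\cos(t_j\cdot x).$$

The sum is the real part of a product of $d$ Rudin–Shapiro polynomials and a factor of modulus one. Its absolute value is therefore at most $(2L)^{d/2}\le n^{d/2}$. Moreover,

$$\hat F(t)=\tfrac12n^{-d/2}\sum_j\sigma_j\big[\hat\omega\{n(t-t_j)\}+\hat\omega\{n(t+t_j)\}\big],$$

and the terms have disjoint supports in $Q\cup(-Q)$. Thus

$$|F|\le\rho_2/2,\qquad|\hat F|\le n^{-d/2}\,1_{Q\cup(-Q)},\qquad\int F=0. \tag{S6}$$

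The cubes of side $1/n$ centred at the $t_j$ cover $Q'=t_*+[0,\delta_0/2]^d$, and $|\Phi_u|^2$ is Lipschitz uniformly in unit $u$. Plancherel's theorem gives

$$\|\dot q_u*F\|_2^2\gtrsim n^{-d}\Big\{\int_{Q'}|\Phi_u|^2-O(1/n)\Big\}\gtrsim n^{-d}.$$

The last step is uniform in unit $u$, since by analyticity the integral is a positive definite quadratic form in $u$. Also $\|\dot q_u*F\|_\infty\lesssim n^{-d}$ by (S6). Therefore

$$\|\dot q_u*F\|_1\gtrsim1\qquad(|u|=1). \tag{S7}$$

*Step 3: The noise law.* Let $\alpha=\varepsilon n^{-d/2}/\min_Q\hat\rho$, so that $\alpha\lesssim\tau^{-r-1/2}$ by (S3). Define

$$m=(1-\varepsilon-\alpha)\rho_1+\varepsilon(\rho_2+F)+\alpha\rho_0 .$$

For large $\tau$ we have $\varepsilon+\alpha\le1/2$, and (S6) shows that $m$ is a smooth, positive, even probability density. Its $\nu$th moment is $O(\tau^\nu+\varepsilon n^\nu)=O(\tau^\nu)$. The choice of $\alpha$ gives $\alpha\hat\rho_0\ge\varepsilon|\hat F|$, so $\hat m>0$. Since $\alpha\tau\lesssim1$, relations (S4)–(S6) give

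$$f\asymp\rho_1+\varepsilon\rho_2. \tag{S8}$$

*Step 4: The information is large.* Let $|u|=1$ and $\Omega=\{x:|x_d|\ge\eta n\}$. By (S4) and (S6), the integral of $|\dot q_u*F|$ outside $\Omega$ is $O(\eta)$. By (S7), we can fix $\eta>0$ so that $\int_\Omega|\dot q_u*F|\gtrsim1$.

Next, $\int_\Omega\rho_1=o(\varepsilon)$. Indeed, if $d=1$ then $b>0$, so $\tau/n\to0$, and the integral is $O\{(\tau/n)^{\nu+1}\}$. If $d\ge2$ it is $O(n^{-\nu-1})$. Both are $o(\varepsilon)$ by (S3).

Finally, $\|\dot q_u*\rho_2\|_1\lesssim\|\nabla\rho_2\|_1\lesssim1/n$, because $\int\dot q_u=0$. Bounding the contributions of $\rho_1$ and $\alpha\rho_0$ by (S4) and (S5), we obtain

$$\int_\Omega|g_u|\ge\varepsilon\int_\Omega|\dot q_u*F|-O(\varepsilon/n)-o(\varepsilon)\gtrsim\varepsilon,\qquad\int_\Omega f\lesssim\varepsilon .$$

By the Cauchy–Schwarz inequality, $u^{\mathrm T}J(m)u\ge(\int_\Omega|g_u|)^2/\int_\Omega f\gtrsim\varepsilon$. This proves the first part of (3).

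*Step 5: Every kernel has large variance.* The function $|\Phi_v|$ is bounded away from zero on the support of $\hat\chi$. We can therefore fix $\delta\in(0,1)$ such that $\operatorname{Re}(\Phi_u\overline{\Phi_v})\ge0$ there whenever $|u-v|\le\delta$. Replace the ripple by its Fourier majorant, and put

$$h=\dot q_v*\big\{(1-\varepsilon-\alpha)\rho_1+\varepsilon\rho_2+\alpha\rho_0+\varepsilon n^{-d/2}\chi\big\}.$$

By (S6), $n^{-d/2}\hat\chi-\hat F$ is nonnegative and vanishes off the support of $\hat\chi$. For any $k\in\mathcal K$ and $|u-v|\le\delta$, identity (S2) and the positivity of $\hat m$ give

$$\int\psi_u(h-g_v)=\varepsilon\int\operatorname{Re}(\Phi_u\overline{\Phi_v})\,\hat m\,(n^{-d/2}\hat\chi-\hat F)\,d\Lambda\ge0 .$$

Since $\int h=0$, it follows from (S1) that

$$v^{\mathrm T}Au=\int\psi_ug_v\le(u^{\mathrm T}Bu)^{1/2}\|h\|_f .$$

It remains to bound $\|h\|_f$. For $i=1,2$, write $\dot q_v*\rho_i=G*\partial_1^r\rho_i$. Using $|\chi|\lesssim\rho_0$ and (S3)–(S5), we find

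$$|h|\lesssim\tau^{-r}(\rho_1+\varepsilon\rho_2)+\tau^{-r-1/2}\rho_0 .$$

By (S8) and (S5), $\|\rho_1+\varepsilon\rho_2\|_f\lesssim1$ and $\|\rho_0\|_f^2\lesssim\int\rho_0^2/\rho_1\le\tau$. Hence $\|h\|_f\lesssim\tau^{-r}$. Lemma 1 gives $\operatorname{tr}V(k,m)\gtrsim\tau^{2r}$, with a constant that does not depend on $k$. ∎

### S1.3 The upper bound

*Proof of Lemma 2.* We use the one-dimensional sublevel set estimate (see Carbery et al., 1999). If a smooth real function $p$ satisfies $|p^{(j)}|\ge c>0$ on an interval, where $j\ge1$, then the subset of that interval on which $|p|\le y$ has measure at most $C_j(y/c)^{1/j}$.

By compactness, it is enough to treat unit vectors $u$ near a fixed unit vector $u_0$. By the definition of $r$, there are $j\in\{1,\dots,r\}$ and a direction $e\in\mathbb R^d$ with $\partial_e^j\Phi_{u_0}(0)\neq0$. Hence, for $u$ near $u_0$, the real or the imaginary part of $\partial_e^j\Phi_u$ is bounded away from zero on a fixed ball $\mathcal B$ about the origin, of radius at most one. Applying the estimate on lines parallel to $e$ gives

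$$\operatorname{vol}\{t\in\mathcal B:|\Phi_u(t)|\le y\}\lesssim\min(1,y^{1/j})\le y^{1/r}\qquad(y>0).$$

Summing over the sets on which $2^iy<|\Phi_u|\le2^{i+1}y$, for $i\ge0$, gives

$$\int_{\mathcal B\cap\{|\Phi_u|>y\}}|\Phi_u|^{-2}\lesssim y^{1/r-2}.$$

Let $K_0\ge0$ be a nonzero Schwartz function with $\hat K_0$ supported in $\mathcal B$, and let $K=K_0*e^{-\lambda|\cdot|}$. Then $K(x)\gtrsim e^{-\lambda|x|}\gtrsim q(x)$, and $\hat K$ is bounded and supported in $\mathcal B$. Put $\Delta_0=\int_{|t|\le1}|\hat g_u|^2>0$, and recall that $\hat g_u=\Phi_u\hat m$. Fourier inversion, followed by splitting $\mathcal B$ at $|\Phi_u|=y$ and the Cauchy–Schwarz inequality, yields

$$\|f\|_\infty\lesssim\|K*m\|_\infty\lesssim\int_{\mathcal B}|\hat m|\lesssim y^{1/r}+\Delta_0^{1/2}y^{1/(2r)-1}.$$

Taking $y=\Delta_0^{r/(2r+1)}$ completes the proof. ∎

*Proof of Lemma 3.* We first find a constant $C_0$ and signed measures $\zeta_u$, of uniformly bounded total variation, such that

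$$\dot q_u^2/q\le C_0\,q+\zeta_u*\dot q_u\qquad(|u|=1). \tag{S9}$$

Let $d=1$. Again it suffices to work near a fixed $u_0$. The function $M_u(z)=\int e^{zx}\dot q_u(x)\,dx$ is analytic for $|z|<\lambda$ and is not identically zero. Choose $\mu\in(0,\lambda)$ with $M_{u_0}(\mu)M_{u_0}(-\mu)\ne0$. For $u$ near $u_0$, both $|M_u(\pm\mu)|$ are bounded away from zero. Let $\zeta_u$ have density

$$\frac{e^{-\mu y}}{M_u(\mu)}\,1(y>0)+\frac{e^{\mu y}}{M_u(-\mu)}\,1(y\le0).$$

Subtracting the integral that defines $M_u(\pm\mu)$, with the sign of $x$, gives

$$\big|e^{\mu|x|}(\zeta_u*\dot q_u)(x)-1\big|\lesssim\int_{|y|\ge|x|}e^{\mu|y|}|\dot q(y)|\,dy\to0\qquad(|x|\to\infty).$$

Outside a fixed compact interval, therefore, $\zeta_u*\dot q_u\ge e^{-\mu|x|}/2\ge\dot q_u^2/q$. On that interval $q$ is bounded below and the other terms are bounded, so (S9) holds for large $C_0$.

For the normal location model in $\mathbb R^d$, rotate $u$ onto the first axis. Multiplying the one-dimensional inequality by the density of the other coordinates gives (S9), with $\zeta_u$ carried by that axis.

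Now convolve (S9) with $m$. By the Cauchy–Schwarz inequality,

$$g_u^2/f\le(\dot q_u^2/q)*m\le C_0f+\zeta_u*g_u .$$

Where $g_u^2>2C_0f^2$, this gives $g_u^2/f\le2|\zeta_u*g_u|$. Elsewhere, $g_u^2/f\le(2C_0)^{1/2}|g_u|$. Integration proves the lemma. ∎

*Proof of Theorem 2.* Since $\dot q\in L^2$, dominated convergence lets us choose $l\in(0,1]$ such that

$$\sup_{|u|=1}\int|\Phi_u(t)|^2\big(1-e^{-l^2|t|^2/2}\big)\,dt\lesssim\tau^{-2r-1}.$$

If $\dot q$ has a square-integrable gradient, $l=\tau^{-r-1/2}$ will do. Fix $m\in\mathcal M(\tau)$ and a unit vector $u$, and put

$$H=\max(1,\tau\|f\|_\infty),\qquad\Delta=(2\pi)^{-d}\int|\hat g_u|^2e^{-l^2|t|^2/2}\,dt,\qquad y=1+\tau^{2r+1}\Delta .$$

The choice of $l$ and Lemma 2 give, respectively,

$$\|g_u\|_2^2\lesssim\tau^{-2r-1}y,\qquad H\lesssim y^{1/(2r+1)}\le y^{1/3}. \tag{S10}$$

*Step 1: Curvature.* The first term of (4) has spectral measure $\Lambda_0=\mathcal N(0,\tau^{-2}I_d)$. Thus $u^{\mathrm T}Au=A_0+\tau\Delta$, where $A_0=\int|\Phi_u\hat m|^2\,d\Lambda_0$. Since $E|U|^2\le\tau^2$, we have $|\hat m(t)|\ge1/2$ for $|t|\le1/\tau$. Hence

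$$A_0\gtrsim\int_{|z|\le1}|\Phi_u(z/\tau)|^2\,dz .$$

On the unit ball, $\Phi_u(z/\tau)$ differs by $O(\tau^{-r-1})$ from its Taylor polynomial of degree $r$ in $z$. By the definition of $r$, that polynomial has a coefficient of modulus $\gtrsim\tau^{-r}$, uniformly in $u$. Norms on polynomials of degree at most $r$ are equivalent, so $A_0\gtrsim\tau^{-2r}$. Therefore

$$u^{\mathrm T}Au\gtrsim\tau^{-2r}y. \tag{S11}$$

*Step 2: Variance.* Write $\psi_u=\psi^0+\tau\gamma_l*g_u$ according to (4). Then

$$\|\psi^0\|_\infty^2\le\Big(\int|\hat g_u|\,d\Lambda_0\Big)^2\le A_0,\qquad\int(\tau\gamma_l*g_u)^2f\le\tau^2\|f\|_\infty\Delta\le H\tau\Delta .$$

Hence $u^{\mathrm T}Bu\le2H\,u^{\mathrm T}Au$. This holds for every $u$, so in the order of positive semidefinite matrices,

$$V(k_\tau,m)\preceq2HA^{-1}. \tag{S12}$$

*Step 3: Information.* Suppose that $d\le2r+1$. We have $\int|x|^\nu|g_u|\lesssim\tau^\nu$. Splitting at $|x|=n$, and using (S10) and the equality in (S3), gives

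$$\|g_u\|_1\lesssim n^{d/2}\|g_u\|_2+(\tau/n)^\nu\lesssim\tau^{-b}y^{1/2}. \tag{S13}$$

If $d>2r+1$, then $b=0$, and the final bound in (S13) follows from $\|g_u\|_1\le\|\dot q_u\|_1$.

In case (i), Lemma 3, (S10), (S13) and (S11) give

$$H\,u^{\mathrm T}J(m)u\lesssim\tau^{-b}y^{5/6}\le\tau^{-b}y\lesssim\tau^a\,u^{\mathrm T}Au .$$

As $u$ is arbitrary, $HA^{-1}\preceq C\tau^aJ(m)^{-1}$ for a constant $C$. Together with (S12), this proves (i).

In case (ii), $g_u/f$ is the conditional expectation of the latent score $\dot q_u/q$ given $\widetilde W$. By Jensen's inequality, it has an exponential moment bounded uniformly in $m$ and $u$. Truncating it at level $M$ gives

$$u^{\mathrm T}J(m)u\le M\|g_u\|_1+O(e^{-cM/2}).$$

Take $M$ to be a large multiple of $\log\tau$. The right side is then $O(\tau^{-b}y^{1/2}\log\tau)$, and the argument finishes as in case (i). ∎

### S1.4 Heteroscedastic normal noise

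By translation invariance, we may take $\theta^\star=0$. Then $g_u=-\partial_uf$.

*Proof of Theorem 3(i).* Here $b=\nu/(2\nu+2)\in(0,1/2)$, so

$$\varepsilon\to0,\qquad n^{-1/2}=o(\varepsilon),\qquad\varepsilon/n\le\tau^{-3/2},\qquad n\le\tau^{7/6}.$$

*Step 1: The noise law.* Let $s$ range over the powers of two in $[1,n]$. Take weights $w_s$ proportional to $s^{-1/2}$ with sum $1-\varepsilon$, so that $w_s\asymp s^{-1/2}$. Let $L>2$ be a constant to be fixed below, and put $K=\lfloor n/L\rfloor$. For $j=1,\dots,K$, let $e_j$ be the unit vector at angle $\pi/4+\pi j/(2K)$. Define

$$m=\sum_sw_s\,\mathcal N\{0,\operatorname{diag}(\tau^2+s^2,s^2)\}+\frac\varepsilon K\sum_{j=1}^Km_j,\qquad m_j=\mathcal N(0,I_2+n^2e_je_j^{\mathrm T}).$$

Its $\nu$th moment is $O(\tau^\nu+n^{\nu-1/2}+\varepsilon n^\nu)=O(\tau^\nu)$, and $\hat m>0$. Convolving each component with $q$, write

$$f=\sum_sw_sp_s+\frac\varepsilon K\sum_jf_j .$$

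*Step 2: Information.* Let $|u|=1$, and put $y_j=x\cdot e_j^\perp$, $z_j=x\cdot e_j$ and $u_j=u\cdot e_j^\perp$. Define

$$S_j=\{x:z_j\ge n,\ |y_j|\le1\},\qquad T(x)=\sum_ju_jy_j\,1(x\in S_j).$$

If $x\in S_i$ and $j\ne i$, then $|y_j|\ge n\sin\{\pi/(2K)\}-1\ge L-1$. Thus the strips are disjoint, and $|T|\le1(|x|\ge n)$. By Markov's inequality,

$$\sum_sw_s\int_{|x|\ge n}(p_s+|\nabla p_s|)\lesssim\sum_ss^{-1/2}\Big(\frac{\tau+s}n\Big)^{2\nu}\lesssim\varepsilon^2+n^{-1/2}=o(\varepsilon).$$

In particular $\int T^2f\lesssim\varepsilon$, and the components $p_s$ contribute $o(\varepsilon)$ to $\int Tg_u$.

Under $f_j$, the coordinates $y_j$ and $z_j$ are independent centred normal variables with variances $2$ and $2+n^2$. The score

$$-\partial_uf_j/f_j=u_jy_j/2+(u\cdot e_j)z_j/(2+n^2)$$

has second moment at most one. On $S_j$, the product of $T$ with the second term integrates to zero by symmetry in $y_j$. Off $S_j$, $T$ vanishes unless $|y_j|\ge L-1$. Hence, for an absolute constant $c>0$,

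$$-\int T\,\partial_uf_j\ge c\,u_j^2-\operatorname{pr}\{|\mathcal N(0,2)|\ge L-1\}^{1/2}.$$

The average of $\sin^2$ over any interval of length $\pi/2$ is at least $1/2-1/\pi$. Therefore $K^{-1}\sum_ju_j^2\ge1/2-1/\pi-O(1/K)$. Fixing $L$ large enough, we obtain $\int Tg_u\gtrsim\varepsilon$, and so

$$u^{\mathrm T}J(m)u\ge\Big(\int Tg_u\Big)^2\Big/\int T^2f\gtrsim\varepsilon .$$

*Step 3: A Fourier majorant.* As a function of the angle of a unit vector $e$, the quantity $\exp\{-n^2(t\cdot e)^2/2\}$ has total variation at most two over a period. Its integral over a period is $O\{\min(1,n^{-1}|t|^{-1})\}$. Comparing the sum over $j$ with the integral gives

$$\frac1K\sum_j\hat m_j(t)\lesssim\frac{e^{-|t|^2/2}}n\big\{1+\min(n,|t|^{-1})\big\}\lesssim\frac1n\sum_ss\,e^{-s^2|t|^2/2}. \tag{S14}$$

For the last inequality, use the term $s=1$ if $|t|\ge1$, and the largest $s\le\min(n,|t|^{-1})$ otherwise.

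*Step 4: Variance.* Let $v=(1,0)^{\mathrm T}$, and now let $u$ be any vector with $|u-v|\le1/2$. Since $\det(u,e_j)\ge2^{-1/2}-1/2$, we can write $v=\alpha_ju+\beta_je_j$ with $|\alpha_j|,|\beta_j|\le5$. Then

$$g_v=h_0+\frac\varepsilon K\sum_j\alpha_j\,\dot q_u*m_j,\qquad h_0=-\sum_sw_s\,\partial_1p_s-\frac\varepsilon K\sum_j\beta_j\,\partial_{e_j}f_j .$$

Applying the Cauchy–Schwarz inequality across the components of $f$ gives $\|h_0\|_f^2\le\tau^{-2}+25\varepsilon n^{-2}\lesssim\tau^{-2}$.

For the other term, apply (S2) with both vectors equal to $u$. Since $|\Phi_u|^2\hat m\ge0$, the bound (S14) gives, for a constant $C$ and every $k\in\mathcal K$,

$$\int\psi_u\,\frac\varepsilon K\sum_j\alpha_j\,\dot q_u*m_j\le C\int\psi_uh_1,\qquad h_1=\frac\varepsilon n\sum_ss\,\dot q_u*\gamma_s .$$

Put $\sigma=(1+s^2)^{1/2}$. Then $\dot q_u*\gamma_s=-\partial_u\gamma_\sigma$ and $f\ge w_sp_s\ge w_s(1+\tau/\sigma)^{-1}\gamma_\sigma$. Hence $\|\dot q_u*\gamma_s\|_f^2\lesssim s^{-3/2}(1+\tau/s)$, and

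$$\|h_1\|_f\lesssim\frac\varepsilon n\sum_s\big(s^{1/4}+\tau^{1/2}s^{-1/4}\big)\lesssim\tau^{-3/2}\big(n^{1/4}+\tau^{1/2}\big)\lesssim\tau^{-1}.$$

Both $h_0$ and $h_1$ integrate to zero, so (S1) gives $v^{\mathrm T}Au\lesssim\tau^{-1}(u^{\mathrm T}Bu)^{1/2}$. By Lemma 1, $\operatorname{tr}V(k,m)\gtrsim\tau^2$. ∎

*Proof of Theorem 3(ii).* The density $f$ is a mixture of densities $\gamma_\sigma$ with $\sigma\ge1$. Hence $g(x)=xw(x)f(x)$, where $w(x)=E(\sigma^{-2}\mid\widetilde W=x)$ and $w'(x)=-x\operatorname{var}(\sigma^{-2}\mid\widetilde W=x)$. Both $w$ and $f$ are even and nonincreasing in $|x|$, and $J(m)=\int x^2w^2f$.

Let $P(x)=2(1-|x|)_+^3-(1-2|x|)_+^3$ be the Parzen window. It is proportional to the density of a sum of four independent uniform variables on $[-1/4,1/4]$, so $\hat P\ge0$ and $\hat P(t)=O(t^{-4})$. Differentiation shows that

$$\tfrac14x\,1(x\le1/2)\le-P'(x)/12\le x\,1(x\le1)\qquad(x\ge0).$$

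Take a finite sum $w_0(x)=\sum_ic_i1(|x|\le x_i)\le w(x)$, with $c_i,x_i>0$. Put $\Psi(x)=\sum_ic_ix_i^2P(x/x_i)/12$ and $\xi=-\Psi'$. Then $\xi$ is odd, and $xw_0(2x)/4\le\xi(x)\le xw(x)$ for $x\ge0$. It follows that $\int\xi^2f\le\int\xi g$. By monotonicity,

$$\int\xi g\ge\frac14\int x^2w_0(2x)\,w(2x)f(2x)\,dx=\frac1{32}\int x^2w_0\,w\,f .$$

The transform $\hat f$ is continuous and positive. Consider the kernel in $\mathcal K$ with spectral density

$$\frac{\hat\Psi(t)}{2\pi\hat f(t)}\,1(|t|\le M)+\frac{\gamma_1(t)}M .$$

Since $\int|t|\hat\Psi(t)\,dt<\infty$, its function $\psi=-(\kappa*f)'$ converges uniformly to $\xi$ as $M\to\infty$. Therefore

$$\inf_{k\in\mathcal K}V(k,m)\le\frac{\int\xi^2f}{(\int\xi g)^2}\le\frac{32}{\int x^2w_0\,w\,f}.$$

Letting $w_0$ increase to $w$ gives the bound $32/J(m)$. ∎

## S2 Additional details on the illustrations

*Proof of Example 2.* For $j=-1,0,1$, the function $f(j\tau+\cdot)$ and its derivative converge pointwise to $\gamma_1/3$ and its derivative. Fatou's lemma, applied on the three intervals $|x-j\tau|<\tau/2$, gives $\liminf_{\tau\to\infty}J(m)\ge1$.

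For independent observations, $|\widetilde W-\widetilde W'|/\tau$ converges in law to a variable taking the values $0,1,2$ with probabilities $3/9,4/9,2/9$. The median distance $l$ therefore satisfies $l/\tau\to1$. Write $\kappa(x)=\kappa_0(x/l)$, where $\kappa_0$ is a fixed sum of Gaussian kernels. Then

$$A=-E\{\kappa''(\widetilde W-\widetilde W')\}\lesssim\tau^{-2}.$$

Since $\psi=-\kappa'*f$, the variable $\tau\psi(\widetilde W)$ is uniformly bounded. It converges in law to the uniform distribution on $\{-c,0,c\}$, where $c=-\{\kappa_0'(1)+\kappa_0'(2)\}/3>0$. Hence $B\gtrsim\tau^{-2}$, and $R(k,m)=J(m)B/A^2\gtrsim\tau^2$. ∎
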